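# Optimal rates for learning the number of communities in Bayesian nonparametric Poisson factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized gamma Poisson factor model of Ayed and Caron, a network on $n$ nodes is a superposition of about $n^{2\sigma}$ latent communities. We determine how well the exponent $\sigma\in(0,1)$ and the number of communities can be learned from the network alone. The optimal rate for $\sigma$ is exactly $n^{-\sigma/4}(\log n)^{-\sigma}$. The optimal relative error for the number of communities is larger by a factor $\log n$. We attain both rates with asymptotically normal spectral estimators, and we prove a matching posterior contraction theorem. We also show that only $O(n^{\sigma/2})$ communities can be recovered, even weakly. Observing just those communities, without error, would give a slower rate for $\sigma$. The results extend to sparse networks.

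## 1. Introduction

Poisson factorization explains the interactions in a network by latent, overlapping communities (Ball et al., 2011). Its Bayesian nonparametric versions take

$$A_{ij}\sim\operatorname{Poisson}\Big(\sum_{k\ge1}r_kv_{ik}v_{jk}\Big),\qquad 1\le i,j\le n,$$

where $r_k$ is the weight of community $k$ and $v_{ik}$ is the affiliation of node $i$ to it. Their purpose is to let the data determine the number $K_n$ of *active* communities, those that generate at least one interaction.

Zhou (2015) drew the weights from a gamma process, which makes $K_n$ logarithmic in $n$. Ayed and Caron (2019) used general completely random measures. Under a generalized gamma process (GGP) with index $\sigma\in(0,1)$, they proved that $K_n$ has order $n^{2\sigma}$. They then computed posterior distributions of $\sigma$ and $K_n$ for simulated and real networks.

Their analysis leaves open whether the network contains this information. Interactions carry no community labels, and a typical active community contributes a bounded number of them to a total of order $n^2$. To our knowledge, even consistent estimation of $\sigma$ or $K_n$ had not been established.

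In this paper we find the optimal rates for both quantities, including the logarithmic factors. The answer involves three different scales.

| Quantity | Order |
|---|---|
| Number of active communities | $n^{2\sigma}$ |
| Effective sample size for estimating $\sigma$ | $n^{\sigma/2}(\log n)^{2\sigma}$ |
| Number of communities that can be weakly recovered | at most $n^{\sigma/2}$ |

Thus $K_n$ can be estimated with vanishing relative error, although at most about $K_n^{1/4}$ communities can be found. Optimal inference has to use communities that cannot be found.

Section 2 gives the model and reviews related work. Section 3 states the optimal rates and the limit on recovery. Section 4 presents the estimators and the posterior contraction theorem, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Statistical model

### 2.1. Construction and notation

Let $\theta=(\sigma,\kappa,\tau,\alpha)\in(0,1)\times(0,\infty)^3$. The weights $r=(r_1>r_2>\cdots)$ are the points of a Poisson process with intensity

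$$\rho_\theta(x)=\frac{\kappa}{\Gamma(1-\sigma)}x^{-1-\sigma}e^{-\tau x}.$$

The affiliations $v_{ik}$ are independent $\operatorname{Gamma}(\alpha,1)$ variables, and $\bar v_{ik}=v_{ik}-\alpha$.

Fix $a\in(0,1]$ and a known sequence $d=d_n$ with $n^a\le d\le n$. Put $\gamma=d/n$. Given the weights and affiliations, draw independent counts $Z_{ijk}\sim\operatorname{Poisson}(\gamma r_kv_{ik}v_{jk})$ and set

$$A_{ij}=\sum_kZ_{ijk},\qquad \Lambda_{ij}=\sum_kr_kv_{ik}v_{jk},\qquad K_n=\#\Big\{k:\sum_{i,j}Z_{ijk}>0\Big\}.$$

Only $A$ is observed. The average degree has order $d$. The case $d=n$ is the model of Ayed and Caron, and $d=o(n)$ is a sparse version proposed in their discussion. Undirected counts give an equivalent experiment, since each interaction can be oriented by a fair coin.

Our results are expressed in terms of

$$\delta=\frac1{\sqrt d\,(\log n)^2},\qquad \varepsilon_n(\sigma)=\delta^{\sigma/2}=d^{-\sigma/4}(\log n)^{-\sigma},\qquad N_\theta=\frac{\kappa\,\delta^{-\sigma}}{\Gamma(1-\sigma)}.$$

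By Proposition 3.1 of Ayed and Caron, $K_n$ is Poisson with mean $\frac\kappa\sigma\mathbb E[(\gamma\varsigma^2+\tau)^\sigma-\tau^\sigma]$, where $\varsigma\sim\operatorname{Gamma}(n\alpha,1)$. This mean equals $k_n(\theta)(1+O(1/n))+O(1)$, with

$$k_n(\theta)=\frac\kappa\sigma(\alpha^2nd)^\sigma=\frac{\Gamma(1-\sigma)}{\sigma}N_\theta(\alpha^2nd\delta)^\sigma. \tag{1}$$

Hence, uniformly on compact parameter sets,

$$\log K_n=\log k_n(\theta)+o_P(\varepsilon_n(\sigma)). \tag{2}$$

### 2.2. Related work

The closest statistical results are those of Franssen and van der Vaart (2022) for the type of a Pitman–Yor process, and of Naulet et al. (2021) for the Caron–Fox model. Both papers prove Bernstein–von Mises theorems. There the atoms are observed, as species or nodes, and their counts are sufficient. Here only their superposition is observed.

Our model is also a spiked matrix model. Spectral and recovery thresholds are known for finite and slowly growing rank (Baik et al., 2005; Lelarge and Miolane, 2019; Barbier et al., 2024). Spikes below the threshold are known to carry information for testing (Onatski et al., 2013; Ke, 2016). The present signal has infinitely many uncentered factors, and it also determines the variance of the noise.

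The proofs build on several earlier ideas. Logarithmic gains from polynomial approximation, with lower bounds by moment matching, are familiar from estimation of the unseen (Wu and Yang, 2019). For moment methods in spectrum estimation, see Kong and Valiant (2017) and Bakshi et al. (2026). Chen et al. (2021) and Bao et al. (2026) use asymmetry to remove the bias of outlying eigenvalues. Our orthogonal expansion of a determinant follows Basak and Zeitouni (2020) and Bordenave et al. (2022). The lower bound iterates a Stein identity, as in Barbour (1986), and integrates by parts in the jump sizes of a Poisson process, as in Bismut (1983).

## 3. Asymptotic properties

### 3.1. Optimal rates

**Theorem 3.1.**

(i) *For every compact parameter set $\Theta$ there are estimators $\hat\sigma$ and $\hat K$ such that, uniformly over $\theta\in\Theta$,*

$$\hat\sigma-\sigma=O_P(\varepsilon_n(\sigma)),\qquad \log(\hat K/K_n)=O_P(\varepsilon_n(\sigma)\log n).$$

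(ii) *For every nonempty open parameter set $O$ and every $\eta>0$, there is $c>0$ such that*

$$\liminf_n\ \inf_{\tilde\sigma}\ \sup_{\theta\in O}\ \mathbb P_\theta\big(|\tilde\sigma-\sigma|>c\,\varepsilon_n(\sigma)\big)\ge1-\eta,$$

$$\liminf_n\ \inf_{\tilde K}\ \sup_{\theta\in O}\ \mathbb P_\theta\big(|\log(\tilde K/K_n)|>c\,\varepsilon_n(\sigma)\log n\big)\ge1-\eta.$$

*The infima are over all estimators based on $A$.*

The lower bounds follow from a continuity property of the law $P_\theta^n$ of $A$. Given $\theta_0$, let $\mathcal N_n(h)$ be the set of $\theta$ with $\alpha=\alpha_0$ and

$$|\sigma-\sigma_0|\le h\varepsilon_n(\sigma_0),\qquad|\log(N_\theta/N_{\theta_0})|\le h\varepsilon_n(\sigma_0),\qquad|\tau-\tau_0|\le h.$$

**Proposition 3.2.** *For every $\theta_0$,*

$$\lim_{h\downarrow0}\ \limsup_n\ \sup_{\theta\in\mathcal N_n(h)}\|P^n_\theta-P^n_{\theta_0}\|_{TV}=0.$$

The main step, Lemma A.4, shows that the effect of a community of weight below $cd^{-1/2}$ is almost exactly a polynomial of degree $\log n$ in its weight. Near an endpoint of an interval, such polynomials resolve a fraction $(\log n)^{-2}$ of its length. This is the origin of the scale $\delta$.

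### 3.2. Recovery of individual communities

Community $k$ is *weakly recovered* by a unit vector $\hat u$ if $n^{-1}\mathbb E\langle\hat u,\bar v_{1:n,k}\rangle^2$ stays bounded away from zero. The next result rules this out for small weights, even when all the weights are known.

**Theorem 3.3.** *For every $\theta$ and $\eta>0$, there are $c>0$ and a sequence $e_n\to0$ with the following property. For large $n$, with probability at least $1-\eta$ over $r$,*

$$n^{-1}\,\mathbb E\big[\langle\hat u,\bar v_{1:n,k}\rangle^2\mid r\big]\le e_n$$

*for all $k$ with $r_k\le cd^{-1/2}$ and all unit vectors $\hat u=\hat u(A,r)$.*

There are $O_P(d^{\sigma/2})$ weights above $cd^{-1/2}$. When $d=n$, this is $O_P(K_n^{1/4})$.

Suppose that we observed exactly the weights and affiliations of these larger communities, and nothing else. Multiplying $\rho_\theta(x)$ by $(x\sqrt d)^{-t}$ gives a GGP of index $\sigma+t$. For $|t|\le d^{-\sigma/4}$, inequality (3) below shows that the law of this observation moves by $O(|t|d^{\sigma/4})$. It therefore allows no better rate than $d^{-\sigma/4}$, which is slower than the rate of Theorem 3.1 by the factor $(\log n)^\sigma$.

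## 4. Estimation and posterior inference

### 4.1. A spectral estimator

Define the entire function $f$ and the integral $I$ by

$$f(z)=\Big(1-\frac{\sin^2\sqrt z}{z}\Big)^2,\qquad I(\sigma)=\int_0^\infty f(u)u^{-1-\sigma}du.$$

Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\mu_1,\dots,\mu_n$ be the complex eigenvalues of the unsymmetrized matrix $A$, and put

$$\hat T(s,\omega)=n+\sum_{i=1}^n\chi\big(\operatorname{Im}\sqrt{\mu_i/s}\big)\operatorname{Re}\big\{f(\omega^2\mu_i/s)-1\big\}.$$

When $s$ bounds the noise level, this estimates a smoothed count of the eigenvalues of $\gamma\Lambda$ above $s/\omega^2$. Lemma A.2 bounds its error by $Ce^{8\omega}$, whatever the dimension. We can therefore take $\omega$ of order $\log n$.

Let $\underline\sigma=\min_\Theta\sigma$, and choose

$$\omega=1+\frac{\underline\sigma\log d}{128},\qquad \hat\jmath=\lfloor d^{-1}\operatorname{tr}A\rfloor+1,\qquad s=4\sqrt{\hat\jmath d}.$$

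With $\hat T_1=\hat T(s,\omega)$ and $\hat T_2=\hat T(s,2\omega)$, the estimators are

$$\hat\sigma=\log_4\frac{\hat T_2}{\hat T_1},\qquad \hat\alpha=\frac{\sum_{i,j}A_{ij}}{n\operatorname{tr}A-\sum_{i,j}A_{ij}},\qquad \hat K=\frac{\Gamma(1-\hat\sigma)}{\hat\sigma I(\hat\sigma)}\,\hat T_1\Big(\frac{\hat\alpha ns}{\omega^2}\Big)^{\hat\sigma}.$$

They may take arbitrary values where these expressions are undefined.

**Proposition 4.1.** *These estimators satisfy Theorem 3.1(i). For each $\theta\in\Theta$, both*

$$\hat T_1^{1/2}(\hat\sigma-\sigma)\qquad\text{and}\qquad \hat T_1^{1/2}\,\frac{\log(\hat K/K_n)}{\log(n\sqrt d)}$$

*converge in law to a centered normal variable with variance*

$$V(\sigma)=\frac1{I(\sigma)(\log4)^2}\int_0^\infty\{4^{-\sigma}f(4u)-f(u)\}^2u^{-1-\sigma}du.$$

*If $d\le n^b$ for some $b<2/3$, the same conclusions hold when $A$ is replaced by the binary matrix $Y_{ij}=\mathbb 1_{A_{ij}>0}$.*

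Since $Y$ is a function of $A$, the rates are also optimal for these binary networks.

### 4.2. Posterior contraction

Fix $\alpha$ at its true value. Give $(\sigma,\kappa,\tau)$ a prior $\pi$ with compact support in $(0,1)\times(0,\infty)^2$. Assume that its density is bounded, and is bounded away from zero near the true parameter. Write $\Pi(\cdot\mid A)$ for the posterior.

**Theorem 4.2.** *Under $\theta_0$, for every sequence $M_n\to\infty$,*

$$\Pi\big(M_n^{-1}\varepsilon_n(\sigma_0)\le|\sigma-\sigma_0|\le M_n\varepsilon_n(\sigma_0)\ \big|\ A\big)\to1$$

*in probability. A posterior draw $K_n'$ of the number of active communities satisfies*

$$\log(K_n'/K_n)=O_P(\varepsilon_n(\sigma_0)\log n).$$

The posterior thus attains the optimal rates, and its spread in $\sigma$ has exactly the optimal order.

## 5. Discussion

The posterior of $K_n$ is consistent, but it is not a count of communities that have been found. The network determines the intensity of the weights down to the scale $\delta$, whereas a community becomes active at the much smaller scale $(nd)^{-1}$. Inference on $K_n$ extrapolates the power law between these two scales, so it relies on the GGP assumption in that range.

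The logarithmic gain is asymptotic, and we have not tuned the constants for finite samples. The estimators use self-interactions through $\operatorname{tr}A$. We have not treated $\sigma\le0$, posterior contraction with unknown $\alpha$, or upper bounds for dense or undirected binary networks. The efficient variance and a Bernstein–von Mises theorem also remain open.

## Appendix A. Proofs

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants that do not depend on $n$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|_F$ for the Frobenius norm.

We use three standard facts about a Poisson process $\mathcal X=\{x_k\}$ with intensity $\nu$; see Last and Penrose (2017) for background. The $j$th cumulant of $\sum_kg(x_k)$ is $\int g^j\nu$. Mecke's formula states that

$$\mathbb E\sum_kF(x_k,\mathcal X)=\int\mathbb EF(x,\mathcal X\cup\{x\})\,\nu(x)dx.$$

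Finally, two such processes have Hellinger affinity $\exp\{-\frac12\int(\sqrt\nu-\sqrt{\nu'})^2\}$, so

$$\|\operatorname{Law}_\nu-\operatorname{Law}_{\nu'}\|_{TV}^2\le\int(\sqrt\nu-\sqrt{\nu'})^2. \tag{3}$$

### A.1. Technical lemmas

**Lemma A.1.** *Let $M\succeq0$ and $M'\succeq-\mathrm{Id}$ be symmetric matrices, or let both be positive trace class operators. With $e=\|M-M'\|_F$,*

$$|\operatorname{tr}f(M')-\operatorname{tr}f(M)|\le C\min\Big\{\operatorname{rank}(M-M'),\ e^2+e\sqrt{\operatorname{tr}f(M)}\Big\}.$$

*Proof.* We have $f(u)\asymp\min(1,u^2)$ for $u\ge0$, and $|f'(u)|\le C\min(|u|,|u|^{-3/2})$ for $u\ge-1$. Eigenvalue interlacing and the integrability of $f'$ give the first bound. For $u\ge0$ and $u'\ge-1$,

$$|f(u')-f(u)|\le C|u'-u|\big(\sqrt{f(u)}+|u'-u|\big).$$

The second bound follows by Cauchy–Schwarz and the Hoffman–Wielandt inequality, which bounds the $\ell^2$ distance between the ordered spectra by $e$. ∎

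**Lemma A.2.** *Let $A$ be a real matrix with independent entries and symmetric mean $P\succeq-(s/2)\mathrm{Id}$. Suppose that $\operatorname{Var}A_{ij}\le\beta_i\beta_j$, where $\beta_i\ge0$ and $\sum_i\beta_i^2\le s^2/8$. For all $\omega\ge1$,*

$$\mathbb E\big\{\hat T(s,\omega)-\operatorname{tr}f(\omega^2P/s)\big\}^2\le Ce^{16\omega},$$

*where $C$ depends only on $\chi$.*

*Proof.* For $w=x+\mathrm iy$, put $G=(sw^2-P)^{-1}$, $W=A-P$ and

$$g(w)=\frac{\det(sw^2-A)}{\det(sw^2-P)}=\sum_{|S|=|T|}(-1)^{|S|}\det G_{S,T}\det W_{T,S}.$$

Distinct minors of $W$ are orthogonal in $L^2$. A minor of order $k$ has second moment at most $k!\prod_{i\in S}\beta_i\prod_{j\in T}\beta_j$.

Let $\tilde G_{ij}=\sqrt{\beta_i\beta_j}\,G_{ij}$. The squared moduli of its minors of order $k$ sum to the $k$th elementary symmetric function of its squared singular values. This is at most $\|\tilde G\|_F^{2k}/k!$. Also $\|\tilde G\|_F^2\le\|G\|_{op}^2\sum_i\beta_i^2$, because $2\beta_i\beta_j\le\beta_i^2+\beta_j^2$.

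Since $|w^2-t^2|\ge y^2$ for real $t$, we have $\|G\|_{op}\le2/(sy^2)$ when $y\ge1$. Therefore

$$\mathbb Eg(w)=1,\qquad\mathbb E|g(w)-1|^2\le\sum_{k\ge1}(2y^4)^{-k}\le y^{-4}\qquad(y\ge1). \tag{4}$$

Let $\varphi(w)=\chi(y)\operatorname{Re}\{f(\omega^2w^2)-1\}$ and $u=\log|g|$. The function $\varphi$ is even and supported in a strip, and it decays like $|w|^{-2}$ together with its derivatives. The poles of $g$ lie in $|y|<1$, where $\chi=1$. Green's formula gives

$$\hat T(s,\omega)-\operatorname{tr}f(\omega^2P/s)=\frac1{4\pi}\iint u\,\Delta\varphi\,dx\,dy.$$

The Laplacian vanishes unless $1\le|y|\le2$, and there it is bounded by $Ce^{8\omega}/(1+x^2)$. As $u$ is even, it suffices to prove $\mathbb ED^2\le C$ for

$$D=\int_1^2\!\!\int\frac{|u(x+\mathrm iy)|}{1+x^2}\,dx\,dy.$$

Let $p_h(x)=h/\{\pi(h^2+x^2)\}$, and let $m\ge3$ be an integer. The function $u$ is subharmonic and bounded above on $y\ge1$. Thus $u(\mathrm im)\le\int u(x+\mathrm iy)p_{m-y}(x)dx$ for $y\in[1,2]$. Using $(1+x^2)^{-1}\le\pi m\,p_{m-y}(x)$ and $|u|=2u^+-u$, we get

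$$D\le\pi m\{2D_m-u(\mathrm im)\},\qquad D_m=\int_1^2\!\!\int u^+(x+\mathrm iy)\,p_{m-y}(x)\,dx\,dy.$$

By Jensen's inequality and (4), $\mathbb Ee^{2D_m}\le3$. By (4) again, $\mathbb P(u(\mathrm im)<-\log2)\le4m^{-4}$. Hence

$$\mathbb P(D>3\pi m^{4/3})\le4m^{-4}+3e^{-2m^{1/3}}.$$

So $\mathbb P(D>t)\le Ct^{-3}$, which proves the claim. ∎

**Lemma A.3.** *Fix an integer $j\ge1$ and compute $\hat T_1,\hat T_2$ with $s=4\sqrt{jd}$. Put $\ell=\alpha d\omega^2/s$, so that $\ell\delta\asymp1$. For $m=1,2$, let*

$$T_m=\sum_kf(4^{m-1}\ell r_k),\qquad t_m(\theta)=N_\theta I(\sigma)(4^{m-1}\ell\delta)^\sigma.$$

*There is $\xi>0$ such that, uniformly on $\Theta$,*

$$\mathbb ET_m=t_m(\theta)+O(1),\qquad\|T_m-t_m(\theta)\|_4\le C\sqrt{N_\theta},$$

$$\mathbb E\big[(\hat T_m-T_m)^2;\ \gamma\operatorname{tr}\Lambda\le2jd\big]\le CN_\theta n^{-\xi}.$$

*Proof.* The first two statements follow from the cumulant formula and $\int(1-e^{-\tau x})x^{-1-\sigma}dx\le C$.

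For the third, apply Lemma A.2 given $\Lambda$, with $P=\gamma\Lambda$ and $\beta_i^2=\gamma\Lambda_{ii}$. The resulting mean squared error is at most $Ce^{32\omega}\le C\sqrt{N_\theta}$. It remains to compare $\operatorname{tr}f(\omega^2\gamma\Lambda/s)$ with $T_1$; the case $m=2$ is identical.

Delete the communities with $r_k>\delta^{1/4}$ from both quantities. Their number has $L^2$ norm $O(N_\theta^{1/4})$. Then center the remaining affiliations, which changes $\Lambda$ by a matrix of rank at most two. By Lemma A.1, these steps cost $O(N_\theta^{1/4})$ in $L^2$.

The two quantities are now $\operatorname{tr}f(M')$ and $\operatorname{tr}f(M)$, for operators indexed by the remaining communities:

$$M'_{kl}=\frac{\ell\sqrt{r_kr_l}}{n\alpha}\sum_i\bar v_{ik}\bar v_{il},\qquad M=\operatorname{diag}(\ell r_k).$$

Given $r$, we have $\|M'_{kl}-M_{kl}\|_4\le C\ell\sqrt{r_kr_l/n}$. Minkowski's inequality shows that $e=\|M-M'\|_F$ satisfies

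$$\|e\|_4\le\frac{C\ell}{\sqrt n}\Big\|\sum_{r_k\le\delta^{1/4}}r_k\Big\|_4\le C(\log n)^2\delta^{(1-\sigma)/4}.$$

Since $\|\operatorname{tr}f(M)\|_2\le CN_\theta$, Lemma A.1 completes the proof. ∎

From now on, $L=\lceil\log n\rceil$. The point of the next lemma is that one polynomial serves for all the small communities at once.

**Lemma A.4.** *Fix $\theta_0$ and $\eta>0$, and let $\alpha=\alpha_0$. There are constants $c_*,C>0$ and events $\mathcal G_n$, determined by the weights in $[d^{-1/4},\infty)$, such that $\mathbb P_{\theta_0}(\mathcal G_n)\ge1-\eta$ and the following holds with $\zeta=c_*d^{-1/2}$.*

*Let $r\in\mathcal G_n$ be any summable weight sequence. Let $|\phi|\le1$, let $i_0,j_0$ be nodes, and let $\psi(x)$ be $x$ or $x-\alpha$. There is a polynomial $Q$ of degree less than $L$, with $\sup_{[0,1]}|Q|\le C$, such that*

$$\big|\mathbb E[\psi(v_{i_0k})\psi(v_{j_0k})\phi(A)\mid r]-Q(r_k/\zeta)\big|\le n^{-10}\qquad\text{whenever }r_k\le\zeta.$$

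*Proof.* Choose integers $J\ge110/(a\sigma_0)$ and $k_0>4J/\alpha$. Let $\mathcal B=\{q:d^{-1/4}\le r_q\le2d^{-1/4}\}$ and $M=|\mathcal B|$. Define

$$\mathcal G_n=\{r_{k_0}\ge c_0,\ M\ge d^{\sigma_0/5}\}.$$

Under $\theta_0$, $M$ is Poisson with mean of order $d^{\sigma_0/4}$. So $\mathcal G_n$ has the required probability when $c_0$ is small enough.

All expectations below are conditional on $r$. Fix $k$ with $r_k\le\zeta$ and write $v_i=v_{ik}$. The sets $\{1,\dots,k_0\}$, $\mathcal B$ and $\{k\}$ are disjoint.

*Step 1: an orthogonality bound.* Given the undirected counts, $A$ is independent of the affiliations. We may therefore assume that $\phi$ depends only on those counts. Their means are $\lambda_{ij}=2\gamma\Lambda_{ij}$ for $i<j$ and $\lambda_{ii}=\gamma\Lambda_{ii}$.

Let $\Phi(\Lambda)=\mathbb E[\phi(A)\mid\Lambda]$, a smooth function with bounded derivatives. Put $\nabla_{ij}=\nabla_{ji}=2\gamma\,\partial/\partial\lambda_{ij}$ and $R_i=\sum_l\nabla_{il}$. On functions of $\Lambda$,

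$$\partial_{v_i}=r_k\Big(\sum_l\bar v_l\nabla_{il}+\alpha R_i\Big),\qquad\partial_{r_k}=\frac12\sum_{i,j}v_iv_j\nabla_{ij}. \tag{5}$$

Identify a multigraph $H$, with loops allowed, with the multi-index of its edge multiplicities. If $p_\lambda$ is the product Poisson likelihood, the Charlier polynomials $\partial^Hp_\lambda/p_\lambda$ are orthogonal with squared norms $H!/\lambda^H$. Bessel's inequality gives

$$\sum_H\frac{\Lambda^H}{(4\gamma)^{|H|}H!}(\nabla^H\Phi)^2\le1.$$

By the arithmetic–geometric mean inequality, $\Lambda_{ij}\ge c_0g_ig_j$, where $g_i=\prod_{q\le k_0}v_{iq}^{1/k_0}$. The $g_i$ are independent, and $\mathbb Eg_i^{-4J}<\infty$.

Let the random coefficients $c_H$ be independent of $(g_i)$ and vanish unless $H$ has maximum degree at most $4J$. For such $H$ we have $H!\le(4J)^{|H|}$, so Cauchy–Schwarz yields

$$\Big|\mathbb E\sum_Hc_H\nabla^H\Phi\Big|^2\le\sum_H(C\gamma)^{|H|}\,\mathbb Ec_H^2. \tag{6}$$

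*Step 2: the operators $R_i$.* These arise because the affiliations are not centered. We control them using the communities in $\mathcal B$. Put

$$W=\alpha^2\sum_{q\in\mathcal B}r_q,\quad U_{il}=\frac1W\sum_{q\in\mathcal B}r_qv_{iq}v_{lq},\quad S_i=\sum_{q\in\mathcal B}v_{iq},\quad X_i=\sum_{q\in\mathcal B}v_{iq}\partial_{v_{iq}}.$$

On functions of $\Lambda$, we have $R_i=\sum_l(1-U_{il})\nabla_{il}+W^{-1}X_i$.

Let $\Xi$ be a linear combination of derivatives of $\Phi$. Let $p$ be a polynomial in $(v_i)$, and $F$ a polynomial in the affiliations to $\mathcal B$. Gamma integration by parts gives

$$\mathbb E[pFR_i\Xi]=\sum_l\mathbb E[p(1-U_{il})F\nabla_{il}\Xi]+W^{-1}\mathbb E\big[p\{(S_i-M\alpha)F-X_iF\}\Xi\big].$$

Iterating $m\le J$ times, we obtain

$$\mathbb E[pR_{i_1}\cdots R_{i_m}\Xi]=\sum_{T\subset\{1,\dots,m\}}\ \sum_{l\in\{1,\dots,n\}^T}\mathbb E\Big[pF_{T,l}\Big(\prod_{t\in T}\nabla_{i_tl_t}\Big)\Xi\Big]. \tag{7}$$

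Now $X_iU_{jl}=(\mathbb 1_{i=j}+\mathbb 1_{i=l})U_{jl}$ and $X_iS_j=\mathbb 1_{i=j}S_j$. So $F_{T,l}$ is $W^{-(m-|T|)}$ times a sum of boundedly many products of factors $1-U$, $U$, $S$ and $S-M\alpha$.

Assign size $M^{-1/2}$ to $1-U_{il}$ when $i\ne l$, size one to $1-U_{ii}$ and to $U_{il}$, and size $M$ to $S_i$ and $S_i-M\alpha$. Each fixed $L^b$ norm of a factor is at most a constant times its size. For the first kind this holds because $U_{il}$ is an average of $M$ independent variables of mean one, with comparable weights.

The second operation in the recursion multiplies the size of a product by at most $M/W\le Cd^{1/4}$. Hölder's inequality and $n/M+1\le2nd^{-\sigma_0/5}$ therefore give

$$\sum_l\mathbb EF_{T,l}^2\le C(nd^{-\sigma_0/5})^{|T|}\,d^{(m-|T|)/2}. \tag{8}$$

*Step 3: the expansion.* For $v\sim\operatorname{Gamma}(\alpha,1)$ and $b\ge1$,

$$\mathbb E[v^bG(v)]=(\alpha+b-1)\mathbb E[v^{b-1}G(v)]+\mathbb E[v^bG'(v)].$$

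By induction, there is a linear map $\mathcal S$ on polynomials such that

$$\mathbb E[p(v)G(v)]=\mathbb Ep(v)\,\mathbb EG(v)+\mathbb E[(\mathcal Sp)(v)G'(v)]. \tag{9}$$

We expand the expectation in the lemma into terms of the form

$$r_k^m\,\mathbb E\Big[\prod_{i\in\mathcal V}p_i(v_i)\ R_{i_1}\cdots R_{i_b}\nabla^H\Phi\Big].$$

Initially $\mathcal V=\{i_0,j_0\}$, $m=b=0$ and $H$ is empty. At a vertex $i$ with nonconstant $p_i$, equations (9) and (5) replace a term by the sum of the results of the following moves.

- *Average:* replace $p_i$ by its mean.
- *Extend:* choose $l\notin\mathcal V$. Replace $p_i$ by $\mathcal Sp_i$, add $l$ to $\mathcal V$ with factor $\bar v_l$, and add the edge $il$ to $H$.
- *Revisit:* choose $l\in\mathcal V$. Replace $p_i$ by $\mathcal Sp_i$, then multiply $p_l$ by $\bar v_l$, and add the edge $il$ to $H$.
- *Row:* replace $p_i$ by $\alpha\mathcal Sp_i$ and insert $R_i$.

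The last three moves increase $m$ by one. Call the last two *defects*.

After an extension, make the next move at the new vertex. Averaging there gives zero, and we discard that term. In all other cases, move at the smallest vertex with a nonconstant factor.

Stop as soon as $m=L$ or $J$ defects have occurred, and call the term a *remainder*. Otherwise stop when all factors are constant, and call the term *complete*.

A complete term is $r_k^m$, with $m<L$, times a constant multiple of $\mathbb E[R_{i_1}\cdots R_{i_b}\nabla^H\Phi(\Lambda)]$. Here $\Lambda$ is the full rate matrix, so this coefficient does not depend on $k$. The sum of the complete terms defines $Q(r_k/\zeta)$.

*Step 4: bounding the terms.* A run of consecutive extensions is a self-avoiding path, and it ends with a defect or with the stop. There are thus at most $J$ runs. Each vertex takes part in at most $3J$ moves other than averages, so the $p_i$ belong to a finite set depending only on $J$ and $\alpha$. It follows that $\|\prod_ip_i(v_i)\|_2\le C^{m+1}$. It also follows that, after applying (7), every multigraph has maximum degree at most $4J$.

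A term involves at most $m+2$ averages, since each other move creates at most one additional nonconstant factor. Hence there are at most $C^{m+1}$ sequences of move types for a given $m$.

Fix such a sequence, with $m_1$ extensions, $m_2$ revisits and $m_3$ row moves. The extensions and revisits have at most $n^{m_1}(L+2)^{m_2}$ choices of labels. Fix also the set $T$ in (7). A given final multigraph then arises from at most $(4J)^m$ choices of all the labels. Indeed, the past determines the current vertex, and the next label must be one of its neighbors.

Consider the sum of the complete terms, or of the remainders, with these types and this $T$. By (6) and (8), its square is at most

$$C^{m+1}r_k^{2m}\,(\gamma n)^{m_1}\{\gamma(L+2)\}^{m_2}(\gamma nd^{-\sigma_0/5})^{|T|}d^{(m_3-|T|)/2}\le C^{m+1}(r_k^2d)^m\,d^{-\sigma_0(m_2+m_3)/5}.$$

Summing over types and $T$, the terms with a given $m$ contribute at most $C(C_1c_*)^m$. Those with $J$ defects carry the additional factor $d^{-\sigma_0J/10}\le n^{-11}$.

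The constant $C_1$ does not depend on $c_*$, so we may choose $c_*=e^{-11}/C_1$. The remainders then total at most $Ce^{-11L}+Cn^{-11}\le n^{-10}$. The bound on the complete terms remains valid when the prefactor $r_k^m$ is replaced by $x^m$ for any $x\in[0,\zeta]$. This gives $\sup_{[0,1]}|Q|\le C$. ∎

For the last lemma, let $\mathbf p$ be the vector of the first $L$ orthonormal Legendre polynomials on $[0,1]$, and let $w(x)=x^2(1-x)$. Recall that $|\mathbf p|+|\mathbf p'|\le L^C$ on $[0,1]$.

**Lemma A.5.** *Let $\{x_k\}$ be a Poisson process on $(0,1]$ with intensity $\nu(x)\asymp NL^{-2\sigma}x^{-1-\sigma}$. Suppose that $n^c\le N\le n$ and that $\sigma$ stays in a compact subset of $(0,1)$.*

(a) *A polynomial $p$ of degree at most $L$ with $p(0)=0$ satisfies $|p(x)|\le CL^2xN^{-1/2}\|p\|_{L^2(\nu)}$ on $[0,1]$.*

(b) *If $|g(x)|\le L^Cx(1+|\log x|)$, then $\int|g|\nu\le L^{C'}N$, and $\|\sum_kg(x_k)-\int g\nu\|_b\le C_bL^{C'}\sqrt N$ for every $b$.*

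(c) *The matrix $\Sigma=\sum_kw(x_k)\mathbf p(x_k)\mathbf p(x_k)^\top$ satisfies $\mathbb P(\lambda_{\min}(\Sigma)<NL^{-C})=O(n^{-b})$ for some $C$ and every $b$.*

*Proof.* For $\deg q\le L$, Markov's polynomial inequality on $[0,1]$ gives $\|q'\|_\infty\le2L^2\|q\|_\infty$. So $|q|\ge\|q\|_\infty/2$ on an interval of length $1/(8L^2)$ that lies at distance at least $1/(16L^2)$ from both endpoints.

For $p=xq$, this yields $\int p^2\nu\ge cNL^{-4}\|q\|_\infty^2$, which is (a). It also yields $\lambda_{\min}(\mathbb E\Sigma)\ge2NL^{-C}$. Part (b) follows from the cumulant formula. Applying (b) to the entries of $\Sigma$, with a sufficiently high moment, proves (c). ∎

### A.2. Proofs of Section 3

Write $N=N_{\theta_0}$ and $\varepsilon_n=\varepsilon_n(\sigma_0)\asymp N^{-1/2}$.

**Proof of Proposition 3.2.** By (3), changing $\tau$ by at most $h$ costs at most $Ch$ in total variation. We may thus take $\tau=\tau_0$.

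Fix $\eta>0$ and take $\zeta$ from Lemma A.4. Rescale the weights as $x_k=r_k/\zeta$, and put $x_0=\delta/\zeta\asymp L^{-2}$. The two rescaled intensities are joined by the path

$$\nu_t=\nu_0e^{tg},\qquad0\le t\le h\varepsilon_n,\qquad g(x)=b_1+b_2\log(x_0/x),\qquad|b_1|,|b_2|\le1.$$

Along this path $\int_{x_0}^\infty g^2\nu_t\le CN$. By (3), the laws of the weights above $\zeta$ differ by at most $Ch$.

Fix these weights in $\mathcal G_n$, and fix $|\phi|\le1$. Regard $\Psi(\mathcal X)=\mathbb E[\phi(A)\mid r]$ as a function of the rescaled points $\mathcal X$ in $(0,1]$. We will prove that

$$\Big|\frac d{dt}\mathbb E_t\Psi\Big|\le C_\eta\sqrt N. \tag{10}$$

Integrating gives $\|P^n_\theta-P^n_{\theta_0}\|_{TV}\le\eta+C_\eta h$, and the proposition follows.

Write $\nu=\nu_t$. On $(0,1]$ it satisfies the assumptions of Lemma A.5, and $|\nu'/\nu|\le C/x$. We have

$$\frac d{dt}\mathbb E_t\Psi=\int_0^1gG\nu,\qquad G(x)=\mathbb E[\Psi(\mathcal X\cup\{x\})-\Psi(\mathcal X)].$$

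To see this, delete the points below a positive level, differentiate the likelihood and apply Mecke's formula. Then let the level tend to zero. This is justified because deleting points of total mass $x$ changes $\Psi$ by at most $Cn^2x$.

*Step 1: the polynomial part of $g$.* Let $\mathcal P$ be the space of polynomials of degree at most $L$ that vanish at zero. For $p\in\mathcal P$, use Cauchy–Schwarz on $(x_0,1]$ and Lemma A.5(a) on $(0,x_0]$. Since $\int_0^{x_0}|g|L^2x\,\nu\le CN$, we get

$$\Big|\int_0^1gp\,\nu\Big|\le C\sqrt N\,\|p\|_{L^2(\nu)}.$$

Hence there is $g_1\in\mathcal P$ with $\|g_1\|_{L^2(\nu)}\le C\sqrt N$ and $\int_0^1(g-g_1)p\,\nu=0$ for all $p\in\mathcal P$. By Mecke's formula,

$$\Big|\int_0^1g_1G\nu\Big|=\Big|\operatorname{Cov}\Big(\Psi,\sum_kg_1(x_k)\Big)\Big|\le C\sqrt N.$$

*Step 2: the rest of $g$.* Put $u(x)=\nu(x)^{-1}\int_x^1(g-g_1)\nu$. Lemma A.5(a) gives $|g_1(x)|\le CL^2x$, and so

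$$|u(x)|/x+|u'(x)|\le CL^2(1+|\log x|).$$

Write $\partial_k=\partial/\partial x_k$. Fubini's theorem and Mecke's formula give

$$\int_0^1u\,\mathbf p\,\nu=0,\qquad\int_0^1(g-g_1)G\nu=\int_0^1uG'\nu=\mathbb E\sum_ku(x_k)\partial_k\Psi.$$

Define

$$\mathbf s=\sum_ku(x_k)\mathbf p(x_k),\qquad\Sigma_*=\Sigma+n^{-20}\mathrm{Id},\qquad\mathbf y=\Sigma_*^{-1}\mathbf s.$$

The vector $\mathbf s$ is centered. By Lemma A.5(b,c), the variables $\|\Sigma_*^{-1}\|_{op}$ and $|\mathbf y|$ are respectively $O(L^C/N)$ and $O(L^C/\sqrt N)$ in every $L^b$.

The derivative of a Poisson expectation in its mean is the expectation of a forward difference. Thus $\nabla_{ij}\Phi=4\gamma\,\mathbb E[\phi_{ij}(A)\mid\Lambda]$ for some $|\phi_{ij}|\le1$. By (5) and Lemma A.4, each configuration $\mathcal X$ admits a vector $\mathbf q$ with $|\mathbf q|\le Cn^2$ and

$$|\partial_k\Psi-\mathbf q^\top\mathbf p(x_k)|\le n^{-8}\qquad\text{for all }k.$$

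Moreover,

$$\sum_k\{u(x_k)-w(x_k)\mathbf p(x_k)^\top\mathbf y\}\,\mathbf p(x_k)=\mathbf s-\Sigma\mathbf y=n^{-20}\mathbf y.$$

Combining these two displays with Lemma A.5(b),

$$\mathbb E\sum_ku(x_k)\partial_k\Psi=\mathbb E\sum_kw(x_k)\,\mathbf p(x_k)^\top\mathbf y\ \partial_k\Psi+O(1).$$

*Step 3: integration by parts.* The function $w\mathbf p\nu$ vanishes at $0$ and at $1$. By Mecke's formula and integration by parts, the last expectation equals

$$-\mathbb E\Big[\Psi\Big(\mathbf z^\top\mathbf y+\sum_kw(x_k)\mathbf p(x_k)^\top\partial_k\mathbf y\Big)\Big],\qquad\mathbf z=\sum_k\frac{(w\mathbf p\nu)'}{\nu}(x_k).$$

The vector $\mathbf z$ is centered, so $|\mathbf z|$ has $L^2$ norm at most $L^C\sqrt N$. Hence $\mathbb E|\mathbf z^\top\mathbf y|\le L^C$. Next,

$$\partial_k\mathbf y=\Sigma_*^{-1}\{(u\mathbf p)'(x_k)-(w\mathbf p\mathbf p^\top)'(x_k)\,\mathbf y\}.$$

The sum over $k$ is therefore bounded by $L^C\|\Sigma_*^{-1}\|_{op}(1+|\mathbf y|)\sum_kx_k$, whose expectation is at most a power of $L$.

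So $g-g_1$ contributes $O(L^C)=o(\sqrt N)$, which proves (10). ∎

**Proof of Theorem 3.1.** Part (i) is contained in Proposition 4.1, proved below.

For (ii), take $\theta_0\in O$. Choose $h$ so that the distance in Proposition 3.2 is eventually below $\eta/2$, and choose an integer $m>2/\eta$. Consider the $m$ parameters with $N_\theta=N$, $\tau=\tau_0$, $\alpha=\alpha_0$ and

$$\sigma=\sigma_0+ih\varepsilon_n/m,\qquad1\le i\le m.$$

They converge to $\theta_0$, and $\varepsilon_n(\sigma)\sim\varepsilon_n$ for each of them.

For small $c$, the $m$ events $\{|\tilde\sigma-\sigma|\le c\,\varepsilon_n(\sigma)\}$ are disjoint. One of them has probability at most $1/m$ under $\theta_0$, and hence at most $\eta$ under its own parameter.

By (1), the values $\log k_n(\theta)$ are separated by a constant multiple of $\varepsilon_n\log n$. The same argument, together with (2), proves the statement for $K_n$. ∎

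**Proof of Theorem 3.3.** Apply Lemma A.4 with $\theta_0=\theta$ and $\eta/2$, and put $x_k=r_k/\zeta$ for $r_k\le\zeta$. By Lemma A.5, with probability at least $1-\eta$,

$$r\in\mathcal G_n,\qquad\lambda_{\min}(\Sigma)\ge NL^{-C},\qquad\sum_kw(x_k)\le n.$$

Condition on such an $r$. Fix $i\ne j$ and $|\phi|\le1$. The variables $\bar v_{ik}\bar v_{jk}/\alpha$ are orthonormal in $k$, so

$$\sum_k\big(\mathbb E[\bar v_{ik}\bar v_{jk}\phi(A)]\big)^2\le\alpha^2.$$

The polynomial $Q=\mathbf q^\top\mathbf p$ of Lemma A.4 therefore satisfies $\mathbf q^\top\Sigma\mathbf q\le C$. It follows that $\sup_{[0,1]}|Q|\le L^CN^{-1/2}$.

Now fix $k$ with $r_k\le\zeta$, and let $B_{ij}=\mathbb E[\bar v_{ik}\bar v_{jk}\mid A,r]$. Taking $\phi=\operatorname{sign}B_{ij}$ gives $\mathbb E|B_{ij}|\le L^CN^{-1/2}+n^{-10}$ for $i\ne j$. All entries of $B$ have bounded fourth moments, so $\mathbb E\|B\|_F^2=o(n^2)$, uniformly in $k$ and $r$. Finally,

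$$\mathbb E\langle\hat u,\bar v_{1:n,k}\rangle^2=\mathbb E[\hat u^\top B\hat u]\le\mathbb E\|B\|_F=o(n).\qquad∎$$

### A.3. Proofs of Section 4

**Proof of Proposition 4.1.** Computing means and variances given $r$ shows that, uniformly on $\Theta$,

$$\frac{\operatorname{tr}A}d=\alpha(\alpha+1)\sum_kr_k+O_P(d^{-1/2}),\qquad\frac{\sum_{i,j}A_{ij}}{nd}=\alpha^2\sum_kr_k+O_P(d^{-1/2}). \tag{11}$$

Both $\sum_kr_k$ and its inverse are uniformly tight. So $\hat\alpha=\alpha+O_P(d^{-1/2})$, and $\hat\jmath$ is uniformly tight. For each $j\ge1$, a Poisson tail bound gives

$$\mathbb P_\theta(\operatorname{tr}A\le jd,\ \gamma\operatorname{tr}\Lambda>2jd)\le e^{-cd}. \tag{12}$$

We may therefore work on $\{\hat\jmath=j\}$ for fixed $j$ and apply Lemma A.3. It gives $\hat T_m=t_m(\theta)+O_P(\sqrt{N_\theta})$ and

$$\hat\sigma-\sigma=\frac{4^{-\sigma}T_2-T_1}{t_1(\theta)\log4}+o_P(N_\theta^{-1/2}).$$

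By (1), $k_n(\theta)=\frac{\Gamma(1-\sigma)}{\sigma I(\sigma)}t_1(\theta)(\alpha ns/\omega^2)^\sigma$. Together with (2), this gives

$$\log(\hat K/K_n)=(\hat\sigma-\sigma)\log(\alpha ns/\omega^2)+O_P(N_\theta^{-1/2}).$$

Since $\log(\alpha ns/\omega^2)\sim\log(n\sqrt d)$, both rates follow.

Now fix $\theta$. The Poisson sum $4^{-\sigma}T_2-T_1$ has mean $O(1)$ and variance $(1+o(1))\,t_1(\theta)V(\sigma)(\log4)^2$. Its higher cumulants are $O(N_\theta)$, so it is asymptotically normal.

Deleting the weights above any fixed level changes this sum by $O_P(1)$. The standardized sum is thus asymptotically independent of those weights, and hence of any fixed function of $r$. As $\sum_kr_k$ has a continuous law, (11) shows that $\hat\jmath$ converges in probability to an integer-valued function of $r$. The normal limit does not depend on $j$, so it also holds at $j=\hat\jmath$.

For binary data, the conditional mean is $P_{ij}=1-e^{-\gamma\Lambda_{ij}}$, and the conditional variance is at most $\gamma\Lambda_{ij}$. Furthermore,

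$$\frac{\omega^2}s\|P-\gamma\Lambda\|_F=O_P\big(n^{-1}d^{3/2}(\log n)^2\big)=o_P(1).$$

Lemma A.2 thus applies to $P$ with probability tending to one. By Lemma A.1, replacing $P$ with $\gamma\Lambda$ costs $o_P(\sqrt{N_\theta})$. The left sides of (11) change by $O_P(\gamma)=O_P(d^{-1/2})$ when $A$ is replaced by $Y$. The rest of the proof is unchanged. ∎

**Proof of Theorem 4.2.** Take $\Theta$ to be the support of the prior. Fix $\eta>0$, and choose a small $h$ such that the distance in Proposition 3.2 is eventually below $\eta$. Define

$$z(\theta)=\sqrt N\big(|\sigma-\sigma_0|+|\log(N_\theta/N)|\big).$$

The change of variables from $(\sigma,\kappa)$ to $(\sigma,\log N_\theta)$ has Jacobian $1/\kappa$. Hence $\pi(\mathcal N_n(h))\ge c/N$ and $\pi(z\le t)\le Ct^2/N$.

We use Le Cam's comparison argument (see Ghosal and van der Vaart, 2017). The prior average of $P^n_\theta$ over $\mathcal N_n(h)$ is within $\eta$ of $P^n_{\theta_0}$. It is also bounded by $CN$ times the marginal law of $A$. So, for an event $E$ determined by $A$, and an event $B$ concerning the parameters and latent variables,

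$$\mathbb E_{\theta_0}[\mathbb 1_E\,\Pi(B\mid A)]\le\eta+CN\int\mathbb P_\theta(B\cap E)\,\pi(d\theta). \tag{13}$$

In the notation of Lemma A.3, choose $j$ and then $b$ so large that

$$E=\Big\{\operatorname{tr}A\le jd,\ \max_{m=1,2}|\hat T_m-t_m(\theta_0)|\le b\sqrt N\Big\}$$

has probability at least $1-\eta$ under $\theta_0$.

Since $t_2/t_1=4^\sigma$ and $\ell\delta\asymp1$, we have $\max_m|\log(t_m(\theta)/t_m(\theta_0))|\ge cz/\sqrt N$. With $\bar z=\min(z,\sqrt N)$, this implies

$$\max_m|t_m(\theta)-t_m(\theta_0)|\ge c\,\bar z\sqrt{\max(N,N_\theta)}.$$

For a large constant $M$ and $z>M$, Lemma A.3, (12) and Markov's inequality now give

$$\mathbb P_\theta(E)\le e^{-cd}+C\bar z^{-4}+Cn^{-\xi}\bar z^{-2}.$$

Integrating with the bound $\pi(z\le t)\le Ct^2/N$,

$$N\int_{z>M}\mathbb P_\theta(E)\,\pi(d\theta)\le CM^{-2}+Cn^{-\xi}\log N+o(1).$$

Thus $\limsup_n\mathbb E_{\theta_0}\Pi(z>M\mid A)\le3\eta$ for large $M$. This proves the upper bound on $|\sigma-\sigma_0|$.

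Next, each of the events

$$\{z\le M,\ |\sigma-\sigma_0|<\varepsilon_n/M_n\},\qquad\{z\le M,\ |\log(K_n/k_n(\theta))|>\varepsilon_n\}$$

has prior probability $o(1/N)$. For the first this follows from the bounded density, and for the second from (2). By (13), each has expected posterior probability at most $2\eta+o(1)$.

The first event gives the lower bound on $|\sigma-\sigma_0|$. On $\{z\le M\}$, equation (1) gives $|\log(k_n(\theta)/k_n(\theta_0))|\le CM\varepsilon_n\log n$. Combining this with the second event, and with (2) under $\theta_0$, proves the claim for $K_n'$. Since $\eta$ was arbitrary, the theorem follows. ∎
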